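# On Generic Second-Order Conditions for Problems with Constraints in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimension, Sard's theorem implies that the local minimizers of a typical smooth program are nondegenerate. In infinite dimension Sard's theorem fails even for polynomials. We show that the conclusion survives, in the sense of Baire category, with no compactness or Fredholm assumption. Consider finitely many inequality constraints and regular equality constraints of class $C^p$ on a separable $p$-uniformly convex Banach space. For a generic linear perturbation of the objective and a generic right-hand side of the inequalities, the active gradients are linearly independent at every local minimizer. If $p<3$, the objective may be any lower semicontinuous function. If $p\ge3$, we assume that it is locally semiconcave and that the space is UMD. For a $C^2$ objective, strict complementarity also holds, and the Hessian of the Lagrangian is positive on the critical subspace, and coercive there if the space is a Hilbert space. Examples in $\ell^p$ and $L^p$ show that neither the order of smoothness $p$ nor the bound $3$ can be improved.

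*2020 Mathematics Subject Classification.* 49K27, 90C31, 90C48, 46B20.

*Key words.* Second order optimality conditions, Sard's theorem, tangentiability, UMD space, minimax problem.

## 1. Introduction

Second order optimality conditions in normed spaces rest on two kinds of assumptions. Necessary conditions in their classical form require a constraint qualification. Sufficient conditions require either coercivity of the second derivative [18] or some compactness, usually in the shape of a Legendre form [5]. For nonsmooth data, Dhara, Luc and Tinh [10] obtained the compactness from the feasible set, which they assumed to be tangentiable with a locally compact tangent cone, and they took the existence of multipliers as a hypothesis. All these assumptions concern the unknown solution, so one would like to know whether they hold for a typical problem.

In $\mathbb R^n$ the answer is due to Spingarn and Rockafellar [21]. If the objective is $C^2$ and the inequality constraints are $C^n$, then after almost every linear perturbation of the objective and shift of the right-hand sides, each local minimizer satisfies linear independence, strict complementarity and the second order sufficient condition. Semialgebraic counterparts are given in [4, 11]. These results rely on theorems of Sard type, which extend to Banach spaces for Fredholm maps [20]. A map from an infinite dimensional space to $\mathbb R^m$ is never Fredholm. Its critical values may fill an open set, even when it is a polynomial on $\ell^2$ [3, 16], and an endpoint map of a control system may have no regular values at all [17]. Some generic properties are known without Sard's theorem: multipliers exist for almost all right-hand sides of inequalities [8], generic problems are well posed [14, 22], and quadratic growth holds for a dense set of linear perturbations in Hilbert space [12]. They do not give independence of the active gradients. Agrachev [1] proved nondegeneracy of minimizers for an open dense set of endpoints in sub-Riemannian geometry, where a finite dimensional exponential map is available.

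We prove a Baire category version of the Spingarn–Rockafellar theorem in Banach spaces. The order of smoothness required of the constraints is the exponent $p$ of uniform convexity of the space, and it does not depend on the dimension. Equality constraints are assumed regular, and for $p\ge3$ we need the UMD property and a semiconcave objective. In particular, for arbitrary $C^2$ data on a separable Hilbert space, with regular equalities, the classical sufficient condition is generically necessary. The proof shows that degenerate minimizers, if they occurred for a somewhere dense set of parameters, could not lie in a smooth hypersurface. This makes a constraint so flat along them that it cannot follow its right-hand side.

In Section 2 we approximate smooth functions by differences of convex functions. Section 3 deals with stability of minimizers, and Section 4 contains the substitute for Sard's theorem. Section 5 gives the main theorem, a version for $C^\infty$ inequality constrained problems in every separable Banach space, and two examples of sharpness. Minimax problems are treated in Section 6.

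## 2. Approximations

Throughout, $X$ is a real Banach space, $B(x,r)$ is a closed ball, and derivatives are Fréchet derivatives. The letters $c$ and $C$ denote positive constants. Martingales are defined on finite probability spaces, and $d_r=M_r-M_{r-1}$ are the differences of a martingale $(M_r)$.

**Definition 2.1.** Let $2\le p<\infty$. The space $X$ is *$p$-uniformly convex* if it has an equivalent norm whose modulus of convexity is at least $c\varepsilon^p$. It is a *UMD space* if for each $1<s<\infty$ there is $C$ such that, for all $X$-valued martingales and all signs $\varepsilon_r$,
$$\mathbb E\Big\|\sum_r\varepsilon_rd_r\Big\|^s\le C\,\mathbb E\Big\|\sum_rd_r\Big\|^s. \tag{1}$$

Both properties pass to closed subspaces and to $X\times\mathbb R$. Hilbert spaces have both with $p=2$. The spaces $L^r$ and $W^{l,r}$, $1<r<\infty$, have both with $p=\max\{2,r\}$. UMD spaces are superreflexive [13], and a superreflexive space is $p$-uniformly convex for some integer $p$ [19].

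A $p$-uniformly convex space is reflexive, and its martingales satisfy [19]
$$\sum_r\mathbb E\|d_r\|^p\le C\,\mathbb E\Big\|\sum_rd_r\Big\|^p. \tag{2}$$
For a norm as in the definition and every subgradient $j$ of $\|\cdot\|^p$ at $x$, one has [23]
$$\|x+u\|^p\ge\|x\|^p+\langle j,u\rangle+c\|u\|^p. \tag{3}$$

**Definition 2.2.** (i) A map is of *class $C^{k,\alpha}$*, $0<\alpha\le1$, if its $k$th derivative is locally $\alpha$-Hölder.

(ii) Let $p\ge2$ and $k=\lfloor p\rfloor$. A map $g$ is of *class $C^p$* if it is $k$ times differentiable and, for every $x$,
$$\|D^kg(x')-D^kg(x'')\|=o(\|x'-x''\|^{p-k})\quad\text{as }x',x''\to x.$$

(iii) A real function $f$ is *locally semiconcave* if it is locally Lipschitz and locally satisfies $f(x+u)+f(x-u)-2f(x)\le C\|u\|^2$.

For integer $p$, (ii) is the usual class. The class $C^p$ is stable under composition and local inversion. Functions of class $C^{1,1}$ are locally semiconcave, and local semiconcavity is preserved by composition on the right with a $C^{1,1}$ map.

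The first lemma estimates the first order Taylor remainders along a martingale. It uses the dyadic decomposition familiar from the Rademacher–Menshov theorem. We write
$$R_r(\varphi)=\varphi(M_r)-\varphi(M_{r-1})-D\varphi(M_{r-1})d_r .$$

**Lemma 2.3.** *Let $X$ be a $p$-uniformly convex UMD space and let $s=k+\alpha\in(1,p]$, where $0<\alpha\le1$. Suppose that the derivatives of a real function $\varphi$ up to order $k$ are bounded on a ball $B$, and that $D^k\varphi$ is $\alpha$-Hölder on $B$. Then there is $C$ such that every $B$-valued martingale with $n=2^l$ steps satisfies*
$$\mathbb E\sum_{r=1}^n|R_r(\varphi)|\le C(l+1)^{k+2}\,n^{1-s/p}.$$

*Proof.* Divide $\{1,\dots,n\}$ into dyadic blocks $Q$, which form $l+1$ levels. Put $d_Q=\sum_{r\in Q}d_r$ and $x_Q=M_{\min Q-1}$. If $Q$ has a parent $\widehat Q$, put $a_Q=x_Q-x_{\widehat Q}$. Thus $a_Q=0$ if $Q$ is a left half, and $a_Q=d_{\widehat Q\setminus Q}$ otherwise. With independent random signs $\varepsilon_{Q'}$, define $\rho_Q\ge0$ by
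$$\rho_Q^s=\sum_{\nu}\mathbb E_\varepsilon\Big\|\sum_{Q'\subset Q\text{ of level }\nu}\varepsilon_{Q'}d_{Q'}\Big\|^s.$$
The $d_{Q'}$ of one level are martingale differences, so (1) gives
$$\mathbb E\rho_Q^s\le C(l+1)\,\mathbb E\|d_Q\|^s. \tag{4}$$

Let $T$ be a symmetric $i$-linear form, $2\le i\le k$, and let $\psi(x)=T(x-x_Q,\dots,x-x_Q)$. We claim that along each path of the martingale
$$\sum_{r\in Q}|R_r(\psi)|\le C(l+1)^k\|T\|\rho_Q^i. \tag{5}$$
By the binomial formula, $R_r(\psi)$ is a sum of values of $T$ in which at least two arguments equal $d_r$ and the others equal
$$M_{r-1}-x_Q=\sum_{r\in Q'\subsetneq Q}a_{Q'}.$$
Hence the left side of (5) is bounded by the total of at most $C(l+1)^k$ sums
$$S=\sum_{r\in Q}\big|T\big(z^1_{Q_1(r)},\dots,z^{i-1}_{Q_{i-1}(r)},d_r\big)\big|.$$
Here $Q_j(r)$ is the block of a prescribed level that contains $r$. Each $z^j$ is either the family $(a_{Q'})$ at that level or the family $(d_r)$ at the finest level, and $z^{i-1}$ is the latter. Let $\theta_r$ be the sign of the $r$th value of $T$. With independent families of random signs $\varepsilon^1,\dots,\varepsilon^{i-1}$ we have
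$$S=\mathbb E_\varepsilon\,T\Big(\sum_{Q'}\varepsilon^1_{Q'}z^1_{Q'},\ \dots,\ \sum_{Q'}\varepsilon^{i-1}_{Q'}z^{i-1}_{Q'},\ \sum_{r\in Q}\theta_r\prod_{j<i}\varepsilon^j_{Q_j(r)}\,d_r\Big).$$
Because of the factors $\varepsilon^{i-1}_{\{r\}}$, the last argument is distributed as $\sum_{r\in Q}\varepsilon_rd_r$. Omitting terms from a random sign sum does not increase its $L^s$ norm. So every argument has $L^s$ norm at most $\rho_Q$. Since $i\le s$, Hölder's inequality gives $S\le\|T\|\rho_Q^i$, which proves (5).

Let $P_Q$ be the Taylor polynomial of degree $k$ of $\varphi$ at $x_Q$, and let $Q_0=\{1,\dots,n\}$. For each $r$,
$$\varphi=(\varphi-P_{\{r\}})+\sum_{r\in Q\ne Q_0}(P_Q-P_{\widehat Q})+P_{Q_0}.$$
We have $|R_r(\varphi-P_{\{r\}})|\le C\|d_r\|^s$. The term of degree $i$ in the expansion of $P_Q-P_{\widehat Q}$ about $x_Q$ has norm at most $C\|a_Q\|^{s-i}$, and the coefficients of $P_{Q_0}$ are bounded. Since $R_r$ is linear and vanishes on affine functions, (5) and Young's inequality give
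$$\sum_r|R_r(\varphi)|\le C(l+1)^k\Big(1+\sum_Q\big(\|d_Q\|^s+\rho_Q^s\big)\Big).$$
On each level, Hölder's inequality and (2) yield $\sum_Q\mathbb E\|d_Q\|^s\le Cn^{1-s/p}$. Taking expectations and using (4) finishes the proof. ■

Lipschitz functions on superreflexive spaces can be approximated by differences of convex functions [7], and the link between such differences and martingales appears in [15]. We need a rate: the product of the error and the Lipschitz constant must be small.

**Proposition 2.4.** *Let $X$ be a $p$-uniformly convex UMD space. Let $\varphi$ be of class $C^{k,\alpha}$ near $x_0$, with $p/2<k+\alpha\le p$. Then there is a ball $B$ centered at $x_0$ with the following property. For every $\eta>0$ there are $K\ge1$ and convex $K$-Lipschitz functions $A_1,A_2$ on $B$ such that*
$$|\varphi-(A_1-A_2)|\le\eta/K\quad\text{on }B.$$

*Proof.* Take a ball $B'$ centered at $x_0$ to which Lemma 2.3 applies, and denote the bound in that lemma by $\Psi(n)$. We may assume $\Psi(n)\ge1$. Since $k+\alpha>p/2$, we have $\Psi(n)^2/n\to0$.

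For $x\in B'$ and $0\le j\le n$, let $U_j(x)$ be the supremum of $\mathbb E\sum_{r\le j}|R_r(\varphi)|$ over all $B'$-valued martingales with $j$ steps starting at $x$. Then $U_0=0$ and $0\le U_j\le\Psi(n)$. Let $x=\sum\alpha_ix_i$ be a convex combination of points of $B'$. Using it as the first step of a martingale gives
$$U_{j+1}(x)\ge\sum\alpha_iU_j(x_i)+\Big|\sum\alpha_i\varphi(x_i)-\varphi(x)\Big|.$$
Put $V=\frac1n\sum_{j<n}U_j$ and $\theta=\Psi(n)/n$. Averaging over $j<n$, we obtain
$$V(x)+\theta\ge\sum\alpha_iV(x_i)+\Big|\sum\alpha_i\varphi(x_i)-\varphi(x)\Big|.$$
Therefore each of the functions $-V+\varphi$ and $-V-\varphi$ exceeds its convex envelope on $B'$ by at most $\theta$. Call these envelopes $2A_1$ and $2A_2$. Then $|\varphi-(A_1-A_2)|\le\theta$. The convex functions $A_i$ are bounded by $C\Psi(n)$ on $B'$. Hence they are Lipschitz with constant $K=C\Psi(n)$ on the concentric ball $B$ of half the radius. Finally, $K\theta\to0$ as $n\to\infty$. ■

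**Lemma 2.5.** *Let $g$ be a real function of class $C^p$, and put $k=\lfloor p\rfloor$ and $j=\lceil k/2\rceil$. If $x_n\to\bar x$ and $D^ig(x_n)=0$ for all $n$ and $1\le i\le j$, then $g(x_n)-g(\bar x)=o(\|x_n-\bar x\|^p)$.*

*Proof.* The same derivatives vanish at $\bar x$. Put $\delta_n=\|x_n-\bar x\|^p$ and $u_n(\tau)=g(\bar x+\tau(x_n-\bar x))$. Let $P_n$ be the Taylor polynomial of degree $k$ of $u_n$ at $0$. Then $u_n^{(i)}(1)-P_n^{(i)}(1)=o(\delta_n)$ for $0\le i\le k$.

The polynomial $P_n'$ has degree at most $2j-1$. Its derivatives of orders $0,\dots,j-1$ vanish at $0$ and are $o(\delta_n)$ at $1$. By Hermite interpolation its coefficients are $o(\delta_n)$. Hence $u_n(1)-u_n(0)=o(\delta_n)$. ■

## 3. Stable minimizers

We use Stegall's principle [22]: a proper lower semicontinuous function that is bounded below on a ball of a reflexive space attains its minimum there after an arbitrarily small linear perturbation. The two lemmas of this section are variants of known consequences of it, see [12, 14]. For $b\in X^*$ we write $\Phi-b$ for $\Phi-\langle b,\cdot\rangle$.

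**Lemma 3.1.** *Let $X$ be $p$-uniformly convex, and let $\Phi$ be proper, lower semicontinuous and bounded below on a ball $B$. For every $\zeta\in X^*$ and $\rho>0$ there are $b\in X^*$ with $\|b\|<\rho$, $\bar x\in B$ and $c>0$ such that*
$$(\Phi-b)(x)\ge(\Phi-b)(\bar x)+c\|x-\bar x\|^p+c\langle\zeta,x-\bar x\rangle^2\quad\forall\,x\in B.$$

*Proof.* Let $N(x)=\|x\|^p+\langle\zeta,x\rangle^2$, with a norm satisfying (3). Take $\varepsilon>0$ so small that the subgradients of $\varepsilon N$ on $B$ have norm less than $\rho/2$. For some $b'$ with $\|b'\|<\rho/2$, the function $\Phi-\varepsilon N-b'$ attains its minimum over $B$ at a point $\bar x$. Take $b\in b'+\varepsilon\partial N(\bar x)$ and apply (3). ■

Let $F$ be lower semicontinuous and bounded below on a ball $B$, with values in $\mathbb R\cup\{+\infty\}$, and let $g:B\to\mathbb R^m$ be continuous. We use the maximum norm on $\mathbb R^m$ and on $X^*\times\mathbb R^m$, and write $\mathbf 1=(1,\dots,1)$. For $\pi=(v,y)$ put
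$$\operatorname{val}(\pi)=\inf\{(F-v)(x):\ x\in B,\ g(x)\le y\}.$$
Let $\Omega$ be the interior of the set of $y$ for which this value is finite. That set is stable under addition of $\mathbb R^m_+$, so its boundary is nowhere dense.

**Lemma 3.2.** *Let $X$ be $p$-uniformly convex. There is a residual subset $Z$ of $X^*\times\Omega$ such that, for each $\pi\in Z$, the infimum is attained at exactly one point $\hat x(\pi)$, and $\hat x$ is continuous on $Z$.*

*Proof.* Let $S_\delta(\pi)$ be the set of $x\in B$ for which there is $\pi'=(v',y')$ with
$$\|\pi'-\pi\|<\delta,\qquad g(x)\le y',\qquad (F-v')(x)<\operatorname{val}(\pi')+\delta .$$
Let $O_\varepsilon$ be the set of $\pi\in X^*\times\Omega$ such that $\operatorname{diam}S_\delta(\pi)<\varepsilon$ for some $\delta>0$. It is open, because $S_{\delta/2}(\pi')\subset S_\delta(\pi)$ when $\|\pi'-\pi\|<\delta/2$.

To prove that it is dense, fix $(v_0,y_0)\in X^*\times\Omega$ and $\rho>0$. Put $G=\max_i(g_i-y_{0,i})^+$ and $\Phi=F-v_0+\Lambda G$. There is a point of $B$ at which $F$ is finite and $G=0$. Hence, for large $\Lambda$, every minimizer of $\Phi-b$ with $\|b\|<\rho$ satisfies $G<\rho$. Take $b$ and $\bar x$ from Lemma 3.1, and put
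$$\pi_\delta=\big(v_0+b,\ y_0+(G(\bar x)+\delta)\mathbf 1\big).$$
The point $\bar x$ is feasible for every $\pi'$ within $\delta$ of $\pi_\delta$, and every point feasible for such a $\pi'$ has $G\le G(\bar x)+2\delta$. So each $x\in S_\delta(\pi_\delta)$ satisfies
$$c\|x-\bar x\|^p\le(\Phi-b)(x)-(\Phi-b)(\bar x)\le(1+\operatorname{diam}B+2\Lambda)\delta .$$
For small $\delta$, the point $\pi_\delta$ thus belongs to $O_\varepsilon$ and lies within $2\rho$ of $(v_0,y_0)$.

Let $Z=\bigcap_nO_{1/n}$. For $\pi\in Z$, every minimizing sequence is eventually in each $S_\delta(\pi)$. So it converges, and its limit is the unique minimizer. Continuity follows because $\hat x(\pi')\in S_\delta(\pi)$ whenever $\pi'\in Z$ and $\|\pi'-\pi\|<\delta$. ■

## 4. Critical minimizers

The following result replaces Sard's theorem. The constraints may have an interval of critical values, but their critical points cannot supply the minimizers.

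**Theorem 4.1.** *Let $X$ be $p$-uniformly convex and $U\subset X$ open. Let $f:U\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and let $g_1,\dots,g_m$, $m\ge1$, be of class $C^p$ on $U$. If $p\ge3$, assume also that $X$ is UMD and $f$ is locally semiconcave. Let $\mathcal D\subset X^*\times\mathbb R$, and let $\hat x:\mathcal D\to U$ be a continuous map such that for every $(a,t)\in\mathcal D$:*

(i) *$\hat x(a,t)$ minimizes $f-a$, with a finite value, over $\{x\in U:\ g_i(x)\le t\ \forall i\}$;*

(ii) *$g_i(\hat x(a,t))=t$ and $Dg_i(\hat x(a,t))=0$ for all $i$.*

*Then $\mathcal D$ is nowhere dense.*

*Proof.* Suppose not. After restriction, we may assume that $\mathcal D$ is a dense subset of a nonempty open set $W$. Put $E=\hat x(\mathcal D)$ and $G=\max_ig_i$.

*Step 1. Penalization.* Let $(a_0,t_0)$ be any point of $\mathcal D$ and let $x_0=\hat x(a_0,t_0)$. Let $B=B(x_0,2r)\subset U$ be any ball on which $f$ is bounded below. Choose $\rho>0$ so that
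$$W_0=\{(a,t):\ \|a-a_0\|<\rho,\ |t-t_0|<\rho\}\subset W,\qquad E_0:=\hat x(\mathcal D\cap W_0)\subset B(x_0,r).$$
Put $\Phi=f-a_0+\Lambda(G-t_0)^+$. We take $\Lambda$ so large that $(\Phi-b)(x)>(\Phi-b)(x_0)$ whenever $x\in B$, $\|b\|<\rho$ and $G(x)\ge t_0+\rho$.

Let $\|b\|<\rho$, and let $x\in B$ satisfy $f(x)<\infty$ and $G(x)<t_0+\rho$. Put $t_x=\max\{G(x),t_0\}$. By density there are $(a_n,t_n)\in\mathcal D\cap W_0$ with
$$t_n>t_x,\qquad t_n\to t_x,\qquad \|a_n-a_0-b\|<t_n-t_x.$$
The point $x$ is feasible for $t_n$. So by (i) and (ii), the points $x_n=\hat x(a_n,t_n)\in E_0$ satisfy
$$(\Phi-b)(x_n)\le(\Phi-b)(x)+(\Lambda+4r)(t_n-t_x). \tag{6}$$
Since $x_0\in E_0$, it follows that $\inf_B(\Phi-b)=\inf_{E_0}(\Phi-b)$ for all $\|b\|<\rho$. A convex function $\psi$ on $B$ with Lipschitz constant less than $\rho$ is a supremum of affine functions whose slopes have norm less than $\rho$. Exchanging two infima, we obtain for every such $\psi$
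$$\inf_B(\Phi-\psi)=\inf_{E_0}(\Phi-\psi). \tag{7}$$

*Step 2. The set $E$ lies in no smooth hypersurface.* Let $p\ge3$, and let $\varphi$ be of class $C^{k,\alpha}$ on $U$ with $k+\alpha=(p+1)/2$. We claim that if $\varphi=0$ on $E$, then $D\varphi=0$ on $E$.

Suppose that $D\varphi(x_0)\ne0$, where $x_0=\hat x(a_0,t_0)$. Multiply $\varphi$ by a constant and take the ball $B$ of Step 1 so small that:

- $D\varphi(x)e\ge1$ on $B$ for some unit vector $e$;
- the conclusion of Proposition 2.4 holds on $B$;
- $f$ is semiconcave and the $Dg_i$ are Lipschitz on $B$.

For $x\in E_0$ and $\|u\|\le r$, condition (ii) gives $G(x\pm u)\le G(x)+C\|u\|^2$. Hence there is $C_0>0$ with
$$\Phi(x+u)+\Phi(x-u)-2\Phi(x)\le C_0\|u\|^2\qquad\forall\,x\in E_0,\ \|u\|\le r. \tag{8}$$

Put $\varepsilon_0=\min\{\rho/3,C_0r\}$ and fix $0<\eta<\varepsilon_0/(4C_0)$. Take $K,A_1,A_2$ from Proposition 2.4, and set
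$$\theta=\eta/K,\qquad\varepsilon=\varepsilon_0/K,\qquad\psi_0=\varepsilon(A_1+A_2),\qquad\psi_1=2\varepsilon A_1,\qquad\psi_2=2\varepsilon A_2.$$
These three functions are convex, with Lipschitz constants less than $\rho$. On $B$ they satisfy
$$|\psi_1-\psi_0-\varepsilon\varphi|\le\varepsilon\theta,\qquad|\psi_2-\psi_0+\varepsilon\varphi|\le\varepsilon\theta .$$
Let $\beta=\inf_{E_0}(\Phi-\psi_0)$. Since $\varphi=0$ on $E_0$, we have $\Phi-\psi_i\ge\beta-\varepsilon\theta$ on $E_0$ for $i=1,2$. By (7) the same inequality holds on all of $B$.

Let $x\in E_0$ and $\sigma=\varepsilon/C_0\le r$. Then $\varphi(x+\sigma e)\ge\sigma$ and $\varphi(x-\sigma e)\le-\sigma$. Using (8) and the convexity of $\psi_0$, we get
$$\begin{aligned}2\beta-2\varepsilon\theta&\le(\Phi-\psi_1)(x+\sigma e)+(\Phi-\psi_2)(x-\sigma e)\\&\le2(\Phi-\psi_0)(x)+C_0\sigma^2-2\varepsilon\sigma+2\varepsilon\theta .\end{aligned}$$
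Taking the infimum over $x\in E_0$ gives $\varepsilon^2/C_0\le4\varepsilon\theta$, that is, $\varepsilon_0\le4C_0\eta$. This contradicts the choice of $\eta$ and proves the claim.

*Step 3. Flatness.* Let $j=\lceil\lfloor p\rfloor/2\rceil$. We show that $D^ig_1=0$ on $E$ for $1\le i\le j$. For $i=1$ this is (ii), and if $p<3$ then $j=1$. Let $p\ge3$, and suppose the assertion holds for some $i<j$. Since $i\le(p-1)/2$, we have $p-i\ge(p+1)/2$. So Step 2 applies to each function $\varphi(x)=D^ig_1(x)(e_1,\dots,e_i)$ with $e_1,\dots,e_i\in X$, and it gives the assertion for $i+1$.

*Step 4. Conclusion.* Apply Lemma 3.1 to a function $\Phi$ from Step 1, obtaining $b$ and $\bar x$. By the choice of $\Lambda$ we have $G(\bar x)<t_0+\rho$. So (6) applies with $x=\bar x$ and gives
$$c\|x_n-\bar x\|^p\le(\Lambda+4r)(t_n-t_{\bar x}).$$
Thus $x_n\to\bar x$ and $g_1(\bar x)=\lim t_n=t_{\bar x}$. By Step 3 and Lemma 2.5,
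$$0<t_n-t_{\bar x}=g_1(x_n)-g_1(\bar x)=o(\|x_n-\bar x\|^p)=o(t_n-t_{\bar x}),$$
which is impossible. ■

## 5. Problems with equality and inequality constraints

For $(v,y)\in X^*\times\mathbb R^m$ consider
$$\begin{array}{lrl}(\mathrm P_{v,y})&\min&f(x)-\langle v,x\rangle\\&\text{subject to}&g_i(x)\le y_i,\quad i=1,\dots,m,\\&&h_j(x)=0,\quad j=1,\dots,q.\end{array}$$
We make the following assumptions.

(A1) $X$ is separable and $p$-uniformly convex, and $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous.

(A2) The functions $g_i$ and $h_j$ are of class $C^p$, and the $Dh_j(x)$ are linearly independent whenever $h(x)=0$.

(A3) If $p\ge3$, then $X$ is UMD and $f$ is locally semiconcave.

A local minimizer is understood to have a finite value. For a feasible point $x$, let $I(x)=\{i:\ g_i(x)=y_i\}$. The *critical subspace* is
$$\mathcal K(x)=\{u\in X:\ Dg_i(x)u=0\ \ \forall i\in I(x),\quad Dh_j(x)u=0\ \ \forall j\}.$$
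The Lagrangian is $L=f-v+\sum\lambda_ig_i+\sum\mu_jh_j$. A pair $(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^q$ is a *multiplier* at $x$ if $DL(x)=0$ and $\lambda_i=0$ for $i\notin I(x)$.

We shall use the Kuratowski–Ulam theorem: a meager subset of a product of two separable Banach spaces has meager sections over a residual set of points. Note that $X^*$ is separable under (A1).

**Theorem 5.1 (Generic second order conditions).** *Assume* (A1)–(A3). *There is a residual set of parameters $(v,y)$ for which every local minimizer $\bar x$ of $(\mathrm P_{v,y})$ has the following properties.*

(i) *The functionals $Dg_i(\bar x)$, $i\in I(\bar x)$, and $Dh_j(\bar x)$, $j=1,\dots,q$, are linearly independent.*

(ii) *If $f$ is of class $C^{1,1}$, there is a unique multiplier at $\bar x$, and $\lambda_i>0$ for all $i\in I(\bar x)$.*

(iii) *If $f$ is of class $C^2$, then $D^2L(\bar x)(u,u)>0$ for all nonzero $u\in\mathcal K(\bar x)$. If moreover $p=2$, there is $c>0$ such that*
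$$D^2L(\bar x)(u,u)\ge c\|u\|^2\quad\forall\,u\in\mathcal K(\bar x).$$

*Proof.* Take countably many balls on which $f$ is bounded below and whose interiors form a base of $X$. Each local minimizer is an interior point of one of them and is optimal over that ball. So we may fix one ball $B$.

Apply Lemma 3.2 to the function $F$ that equals $f$ on $\{h=0\}$ and $+\infty$ elsewhere. It suffices to show that the set of $\pi\in Z$ for which $\hat x(\pi)\in\operatorname{int}B$ violates one of the assertions is meager. We divide this set into countably many classes, on each of which the active set $I$ is constant, and prove that each class is nowhere dense.

*Local coordinates.* Suppose a class $\mathcal B$ is dense in a nonempty open set $W$. Take $\pi_0=(v_0,y_0)\in\mathcal B\cap W$ and $x_0=\hat x(\pi_0)$. In each case below we specify a set $J\subset I$ such that $\Gamma=(g_J,h)$ has a surjective derivative at $x_0$.

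Let $X_0=\ker D\Gamma(x_0)$, write $X=X_0\oplus X_1$, and let $P$ be the projection onto $X_0$. The map $x\mapsto(Px,\Gamma(x))$ is a $C^p$ diffeomorphism of a small neighborhood $\mathcal U\subset B$ of $x_0$ onto a product $U\times U'$ of open balls. Denote its inverse by $\kappa$, and put
$$\ell_v(\xi,z)=(f-v)(\kappa(\xi,z)),\qquad z(y)=(y_J,0).$$
Shrink $\mathcal U$ and then $W$ so that, for all $\pi=(v,y)\in W$, we have $y\in\Omega$ and $z(y)\in U'$, the constraints outside $I$ are inactive throughout $\mathcal U$, and $\hat x(\pi)\in\mathcal U$ if $\pi\in Z$.

Since $\hat x$ is continuous on $Z$, a closed condition on $(\pi,\hat x(\pi))$ that holds on $\mathcal B\cap W$ holds on $Z\cap W$. In particular,
$$g_I(\hat x(\pi))=y_I,\qquad\hat x(\pi)=\kappa(\xi(\pi),z(y))\qquad\forall\,\pi\in Z\cap W,$$
where $\xi(\pi)=P\hat x(\pi)$.

(i) A class is given by $I$ and a proper subset $J$ of $I$. It consists of the parameters for which the derivatives of $g_J$ and $h$ form a basis of the span of the active derivatives at the minimizer. By (A2), these classes cover all failures of (i).

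Linear dependence is a closed condition, and $D\Gamma$ is surjective on $\mathcal U$. Hence for all $\pi\in Z\cap W$ and $i\in I\setminus J$, the functional $Dg_i(\hat x(\pi))$ vanishes on $\ker D\Gamma(\hat x(\pi))$.

Write $v=a\circ P+v_1$, with $a\in X_0^*$ and $v_1$ vanishing on $X_0$. Write $y_{I\setminus J}=y'+t\mathbf 1$, with $y'$ orthogonal to $\mathbf 1$. By the Kuratowski–Ulam theorem, we can fix all coordinates of $\pi$ except $(a,t)$ so that the section $\mathcal D$ of $Z\cap W$ is dense in the nonempty section of $W$. For $(a,t)\in\mathcal D$, the point $\xi(\pi)$ minimizes $\ell_{v_1}(\xi,z(y))-\langle a,\xi\rangle$ over $\xi\in U$ subject to
$$g_i(\kappa(\xi,z(y)))-y_i'\le t,\qquad i\in I\setminus J.$$
All these constraints are active at $\xi(\pi)$ and have zero derivative there. This contradicts Theorem 4.1 in the space $X_0$.

(ii) Where (i) holds, Lagrange's rule gives a unique multiplier. A class is given by $I$ and $i\in I$, and consists of the parameters for which (i) holds and $\lambda_i=0$. Take $J=I$, and take $\mathcal U$ so small that $D\ell_v$ is Lipschitz. We have
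$$\lambda_i=-\frac{\partial\ell_v}{\partial z_i}(\xi(\pi),z(y)),$$
so this derivative vanishes for all $\pi\in Z\cap W$.

By the Kuratowski–Ulam theorem, $W$ contains a segment in the direction of the coordinate $y_i$ in which $Z$ is dense. For points $\pi=(v,y)$ and $\pi'=(v,y')$ of $Z$ on this segment, $\kappa(\xi(\pi),z(y'))$ is feasible for $\pi'$. Hence
$$\operatorname{val}(\pi')\le\ell_v(\xi(\pi),z(y'))\le\operatorname{val}(\pi)+C|y_i'-y_i|^2 .$$
By symmetry and subdivision of the segment, $\operatorname{val}$ takes the same value at all these points. If $y_i'<y_i$, then $\hat x(\pi')$ is feasible and optimal for $\pi$, so it equals $\hat x(\pi)$. This is impossible, since $g_i$ takes the values $y_i'$ and $y_i$ at these two points.

(iii) Let $(\zeta_k)$ be dense in $X^*$. A class of the first kind is given by $I$ and $k$. It consists of the parameters for which (i) holds and some unit vector $u\in\mathcal K(\hat x(\pi))$ satisfies $D^2L(u,u)\le0$ and $\langle\zeta_k,u\rangle\ge1$. If $p=2$, a class of the second kind is given by $I$. It consists of the parameters for which (i) holds and the infimum of $D^2L(u,u)$ over unit vectors $u\in\mathcal K(\hat x(\pi))$ is at most $0$. Put $\zeta=\zeta_k$ in the first case and $\zeta=0$ in the second. Take $J=I$.

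For $\pi\in Z\cap W$, each $u\in\mathcal K(\hat x(\pi))$ equals $D_\xi\kappa(\xi(\pi),z(y))w$ with $w=Pu$. Since $DL=0$ at the minimizer,
$$D^2_\xi\ell_v(\xi(\pi),z(y))(w,w)=D^2L(\hat x(\pi))(u,u). \tag{9}$$
At $x_0$ the map $D_\xi\kappa$ is the inclusion of $X_0$ in $X$. So we may take $\mathcal U$ so small that $\|u-w\|\le\|u\|/(2+2\|\zeta\|)$ and $f\circ\kappa$ and $\kappa$ are Lipschitz. Let $B_0\subset U$ be a closed ball centered at $Px_0$. Shrink $W$ so that all $\xi(\pi)$ lie in the concentric ball of half the radius.

Apply Lemma 3.1 to $\ell_{v_0}(\cdot,z(y_0))$ on $B_0$, with the restriction of $\zeta$ to $X_0$. We obtain $\bar\xi$ and $b$, where $b$ is so small that $(\bar v,y_0)\in W$ for $\bar v=v_0+b\circ P$. Choose $\pi_n=(v_n,y_n)\in\mathcal B$ converging to $(\bar v,y_0)$.

The functions $\ell_{v_n}(\cdot,z(y_n))$ converge uniformly on $B_0$ to $\ell_{\bar v}(\cdot,z(y_0))$, and they are minimized at $\xi(\pi_n)$. By the growth inequality, $\xi(\pi_n)\to\bar\xi$. Thus $\bar\xi$ is interior to $B_0$, and the forms on the left of (9) converge in norm to $H=D_\xi^2\ell_{\bar v}(\bar\xi,z(y_0))$. The growth inequality also gives
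$$H(w,w)\ge2c\langle\zeta,w\rangle^2,\qquad\text{and}\qquad H(w,w)\ge2c\|w\|^2\ \text{ if }p=2.$$
By the definition of the class, there are unit vectors $u_n\in\mathcal K(\hat x(\pi_n))$ such that $w_n=Pu_n$ satisfies $\limsup H(w_n,w_n)\le0$. Moreover $\langle\zeta,w_n\rangle\ge1/2$ in the first case, and $\|w_n\|\ge1/2$ in the second. Both are impossible. ■

We next relate the theorem to [10]. For a set $S$, a point $\bar x\in S$ and a tangent direction $u$, the cone $T''(S;\bar x;u)$ consists of the limits of sequences $z_n$ such that $\bar x+t_nu+t_ns_nz_n\in S$ for some $t_n,s_n\downarrow0$. In sequential form, $S$ is *second order tangentiable* at $\bar x$ if for every $u$ and every such sequence of unit vectors $z_n$, convergent or not, the distance from $z_n$ to $T''(S;\bar x;u)$ tends to $0$.

**Corollary 5.2.** *Assume* (A1)–(A3). *For a residual set of parameters the following assertions hold.*

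(i) *The feasible set is second order tangentiable at every local minimizer.*

(ii) *Suppose $X$ is a Hilbert space and $f$ is of class $C^2$. A feasible point $\bar x$ is a local minimizer if and only if the active derivatives are independent, there is a multiplier with $\lambda_i>0$ on $I(\bar x)$, and $D^2L(\bar x)$ is coercive on $\mathcal K(\bar x)$. In this case the objective grows quadratically on the feasible set near $\bar x$.*

*Proof.* Use the coordinates of the preceding proof at $\bar x$, with $J=I(\bar x)$. Let $S$ be the feasible set.

(i) Let $x_n=\bar x+t_nu+t_ns_nz_n\in S$ with $\|z_n\|=1$. Along a subsequence, the components of $z_n$ in the finite dimensional space $X_1$ converge to some $w$. Fix $e\in X_0$, and put $x_n'=\bar x+t_nu+t_ns_n(e+w)$. Strict differentiability gives $\Gamma(x_n')-\Gamma(x_n)=o(t_ns_n)$. So $x_n'$ is within $o(t_ns_n)$ of the feasible point $\kappa(Px_n',\Gamma(x_n))$. Hence $X_0+w\subset T''(S;\bar x;u)$, and the distance tends to $0$ along the subsequence. As every subsequence has such a subsequence, (i) follows.

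(ii) Necessity is Theorem 5.1 with $p=2$. Conversely, let $\bar z=\Gamma(\bar x)$. Since $\lambda_i>0$, feasible points near $\bar x$ satisfy $\ell_v(\xi,z)\ge\ell_v(\xi,\bar z)+c\|z-\bar z\|$. By (9), the function $\ell_v(\cdot,\bar z)$ has a coercive Hessian at its critical point $P\bar x$. Quadratic growth follows. ■

In infinite dimension, the tangent cone at these minimizers contains a subspace of finite codimension. So the local compactness assumed in [10, Theorem 5.7] fails at all of them. Corollary 5.2 shows that for generic $C^2$ problems in Hilbert space no such hypothesis is needed.

For infinitely smooth data the assumptions on the space can be removed. The reason is that in a space which is not UMD, a generic smooth problem has no local minimizer.

**Theorem 5.3.** *Let $X$ be any separable Banach space, let $q=0$, and let $f,g_1,\dots,g_m$ be of class $C^\infty$. For a residual set of parameters, every local minimizer satisfies* (i), (ii) *and the first assertion of* (iii) *in Theorem 5.1. If $X$ is not UMD, the set of parameters for which a local minimizer exists is meager.*

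*Proof.* If $X$ is UMD, Theorem 5.1 applies for some $p$. Assume that local minimizers exist for a nonmeager set of parameters. We show that $X$ is UMD.

By separability there are balls $B'=B(x_*,r)$ and $B=B(x_*,4r)$ with two properties. The first two derivatives of the data are bounded on $B$. The set $\mathcal D$ of parameters that have a minimizer over $B$ lying in $B'$ is dense in an open set $W$. Take $(v_0,y_0)\in\mathcal D\cap W$ and $\rho>0$ such that $W$ contains the ball of radius $2\rho$ about this point. Put
$$G=\max_i(g_i-y_{0,i})^+,\qquad\Phi=f-v_0+\Lambda G.$$
For large $\Lambda$ we have
$$\inf_B(\Phi-b)=\inf_{B'}(\Phi-b)\qquad\forall\,\|b\|\le\rho .$$
Indeed, a point $x\in B$ with $G(x)\ge\rho$ does worse than the minimizer for $(v_0,y_0)$. If $G(x)<\rho$, compare $x$ with the minimizers for parameters in $\mathcal D$ that tend to $(v_0+b,\,y_0+G(x)\mathbf 1)$ with larger right-hand sides, as in (6).

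For $x$ in the shell $2r\le\|x-x_*\|\le4r$, choose $b$ of norm $\rho$ with $\langle b,x-x_*\rangle=\rho\|x-x_*\|$. This gives $\Phi(x)\ge\inf_{B'}\Phi+\rho r$. Replace the maximum in $G$ by a close smooth approximation. We obtain a $C^\infty$ function $\widetilde\Phi$, with its first two derivatives bounded on $B$, such that $\widetilde\Phi\ge\inf_{B'}\widetilde\Phi+\rho r/2$ on the shell.

Composing $\widetilde\Phi$ with a cut-off function and extending by zero gives a nonzero function with bounded support and Lipschitz derivative. A space carrying such a function is superreflexive [9, Chapter V]. So $X$ is $p$-uniformly convex for some integer $p$.

We now construct a separating polynomial, following an argument of Deville, see [9, Chapter V]. Lemma 3.1, applied to $\widetilde\Phi$ with a small perturbation, gives an interior point $\bar x$ of $B$ with growth of order $p$. The homogeneous Taylor terms $P_i$ of $\widetilde\Phi$ at $\bar x$ then satisfy $\sum_{i=2}^pP_i(u)\ge c\|u\|^p$ for small $u$. So $\max_i|P_i|$ is bounded away from zero on the unit sphere. With $n=2\,p!$, the polynomial $\Pi=\sum_iP_i^{n/i}$ is homogeneous of even degree $n$ and satisfies $\Pi(u)\ge c\|u\|^n$.

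Finally we use M. Riesz's argument for conjugate functions. Let $u$ be an $X$-valued trigonometric polynomial with mean zero, and let $\tilde u$ be its conjugate. Extend $\Pi$ to the complexification of $X$. Since $\Pi(u+\mathrm i\tilde u)$ has only positive frequencies, its integral is zero. Expanding it and using Hölder's inequality, we get
$$c\|\tilde u\|_{L^n}^n\le\int\Pi(\tilde u)\le C\sum_{j=1}^n\|u\|_{L^n}^j\|\tilde u\|_{L^n}^{n-j}.$$
So the conjugate function operator is bounded on $L^n(\mathbb T;X)$. By Bourgain's theorem [6], this implies that $X$ is UMD. ■

The next example shows that the smoothness required of the constraints is exact. For $p=2$ it says that $C^2$ cannot be replaced by $C^{1,1}$.

**Example 5.4.** Let $X=\ell^p$ with $p\ge2$, and write $p=k+\alpha$ with $0<\alpha\le1$. We construct $f$ and one constraint $g$, both of class $C^{k,\alpha}$, for which Theorem 5.1(i) fails.

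Call the numbers $\pm2^\nu$ and $\pm\frac32\,2^\nu$, $\nu\in\mathbb Z$, *nodes*. Choose even functions $\gamma$ and $\beta$ on $\mathbb R$, vanishing at $0$ and smooth elsewhere, such that:

- $\gamma(2t)=2^p\gamma(t)$ and $\beta(2t)=2^p\beta(t)$;
- $\gamma=1$ near $1$, and $\gamma=-1$ near $3/2$;
- $\beta\ge0$, $\beta$ vanishes at the nodes, and $\beta(t)\ge|t|^p$ wherever $\gamma'(t)\ne0$.

Fix $\Lambda>2^p$ and put
$$g(x)=\sum_n\gamma(x_n),\qquad f(x)=\|x\|^p+M\sum_n\beta(x_n)-\Lambda g(x).$$
The $i$th derivatives of $\gamma$ and $\beta$ are $O(|t|^{p-i})$, so their $k$th derivatives are $\alpha$-Hölder. By Hölder's inequality, $f$ and $g$ are of class $C^{k,\alpha}$.

For $y>0$ the origin is feasible, and $f\ge\|x\|^p-\Lambda y$ on the feasible set. Lemma 3.2, applied on large balls, shows that global minimizers exist for a residual set of $(v,y)\in X^*\times(0,\infty)$. We claim that, for large $M$, every global minimizer $x$ satisfies $g(x)=y$ and $Dg(x)=0$.

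Let $F=f-v$. Consider finitely supported vectors $w$ whose nonzero entries all equal one node. The numbers $g(w)$ are dense in $\mathbb R$, and $\|w\|^p\le2^p|g(w)|$. Add such a vector, shifted far to the right, to an arbitrary $x'\in X$. In the limit, $g$ changes by $g(w)$ and $F$ changes by $\|w\|^p-\Lambda g(w)$. Letting $g(w)$ increase to $y-g(x')$, we obtain from the optimality of $x$
$$F(x)\le F(x')+2^p|y-g(x')|-\Lambda(y-g(x')). \tag{10}$$
With $x'=x$ this gives $g(x)=y$.

Suppose that $\gamma'(x_n)\ne0$. Form $x'$ by moving $x_n$ to one of its two neighboring nodes, chosen so that $\langle v,x'-x\rangle\ge0$. Then $|y-g(x')|\le C|x_n|^p$, with $C$ depending only on $\gamma$ and $p$. Also
$$(F+\Lambda g)(x')\le(F+\Lambda g)(x)+(2^p-M)|x_n|^p .$$
For $M>2^p(1+C)$ this contradicts (10). Hence $Dg(x)=0$.

The bound $3$ in (A3) is also exact. From $p=3$ on, the objective cannot be merely Lipschitz, even if the constraint is a polynomial.

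**Example 5.5.** Let $X=L^p(0,1)$ with $p\ge3$, and let $S$ be the set of indicator functions. Put
$$g(u)=\int_0^1(3u^2-2u^3),\qquad f(u)=M\operatorname{dist}(u,S)-\int_0^1u .$$
Then $Dg=0$ on $S$, and $g(\chi_A)$ is the measure of $A$.

Let $\|v\|<1/2$ and $1/4<y<1/2$. The set $\{1+v>0\}$ has measure greater than $1/2$. So there are $\lambda>0$ and a set $A$ of measure $y$ with $1+v\ge\lambda$ on $A$ and $1+v\le\lambda$ off $A$. Necessarily $\lambda\le6$. The function $\ell(u)=\lambda g(u)-\int(1+v)u$ attains its minimum over $S$ at $\chi_A$.

Let $M$ be a common Lipschitz constant of all these functions $\ell$ on $B(0,2)$. For feasible $u\in B(0,2)$,
$$(f-v)(u)=\ell(u)+M\operatorname{dist}(u,S)-\lambda g(u)\ge\ell(\chi_A)-\lambda y=(f-v)(\chi_A).$$
Thus, for an open set of parameters, there is a local minimizer at which the constraint is active and has zero derivative.

**Remark 5.6.** The regularity of the equalities in (A2) cannot be dropped. Bates [2] constructed $C^\infty$ maps of $\ell^2$ onto $\mathbb R^2$ whose derivative has rank at most one everywhere, and with such constraints no feasible point satisfies Theorem 5.1(i). Coercivity in Theorem 5.1(iii) can hold only if $X$ is isomorphic to a Hilbert space, since $\mathcal K(\bar x)$ has finite codimension. Our results concern Baire category and assert nothing about measure. We do not know whether the UMD assumption in (A3) is necessary.

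## 6. Minimax programming

For $(v,r,y)\in X^*\times\mathbb R^k\times\mathbb R^m$ consider
$$\begin{array}{lrl}(\mathrm{MP}_{v,r,y})&\min&\displaystyle\max_{1\le l\le k}\{f_l(x)-r_l\}-\langle v,x\rangle\\&\text{subject to}&g_i(x)\le y_i,\quad i=1,\dots,m,\\&&h_j(x)=0,\quad j=1,\dots,q.\end{array}$$
Let $A(x)$ be the set of indices at which the maximum is attained. The conditions in [10, Section 6] assume that multipliers exist and involve tangent cones to the constraint sets. For generic parameters they take the following explicit form.

**Theorem 6.1.** *Let $X$ be separable and $p$-uniformly convex, and UMD if $p\ge3$. Let $f_1,\dots,f_k$ be of class $C^p$, and assume* (A2). *For a residual set of $(v,r,y)$, every local minimizer $\bar x$ of $(\mathrm{MP}_{v,r,y})$ has the following properties.*

(i) *The elements $(Df_l(\bar x),-1)$, $l\in A(\bar x)$, $(Dg_i(\bar x),0)$, $i\in I(\bar x)$, and $(Dh_j(\bar x),0)$, $j=1,\dots,q$, of $X^*\times\mathbb R$ are linearly independent.*

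(ii) *There are unique numbers $\eta_l>0$, $\lambda_i>0$ and $\mu_j$, with $\sum\eta_l=1$, such that $DL(\bar x)=0$ for*
$$L=\sum_{l\in A(\bar x)}\eta_lf_l-v+\sum_{i\in I(\bar x)}\lambda_ig_i+\sum_{j=1}^q\mu_jh_j .$$

(iii) *One has $D^2L(\bar x)(u,u)>0$ for every nonzero $u\in\mathcal K(\bar x)$ such that $Df_l(\bar x)u$ is the same for all $l\in A(\bar x)$. If $X$ is a Hilbert space, the form is coercive on this subspace.*

*Proof.* Apply Theorem 5.1 in $X\times\mathbb R$, with the objective $(x,\tau)\mapsto\tau$, the constraints $f_l(x)-\tau\le r_l$, and the constraints on $g$ and $h$. The perturbed objective is $(1-v_0)\tau-\langle v,x\rangle$. By the Kuratowski–Ulam theorem, there is $v_0<1$ for which the conclusions hold for a residual set of $(v,r,y)$. Dividing the objective by $1-v_0$ only rescales $v$ and the multipliers, so we may take $v_0=0$.

The local minimizers of this problem are the points $(\bar x,\max_l\{f_l(\bar x)-r_l\})$, where $\bar x$ is a local minimizer of $(\mathrm{MP}_{v,r,y})$. Stationarity in $\tau$ gives $\sum\eta_l=1$. The critical subspace consists of the pairs $(u,\omega)$ with $u\in\mathcal K(\bar x)$ and $Df_l(\bar x)u=\omega$ for all $l\in A(\bar x)$. The three assertions are now those of Theorem 5.1. ■
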